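# A Las Vegas Scaling Algorithm for Min-Cost Balanced Circulations with Arbitrary Integer Capacities

Claude

*Autonomous unpublished manuscript*

The enhanced primal-dual algorithm of Fremuth-Paeger and Jungnickel finds a min-cost balanced circulation by one ordinary min-cost flow computation followed by $O(n)$ primal-dual iterations, which take about $nm$ steps. We consider networks with $n$ nodes, $m$ arcs, $n\le m\le n^2$, finite integer capacities, and integer costs of absolute value at most $C$. For these, we replace the iterations by a Las Vegas procedure with expected running time $m^{4/3+o(1)}n^{1/3}\log^{O(1)}C$. If the costs are polynomially bounded, the saving is polynomial whenever $m\le n^{2-\epsilon}$. Consequently, the general matching problem of Edmonds and Johnson with $m$ variables and polynomially bounded integer data can be solved exactly in expected time $m^{5/3+o(1)}$.

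**Keywords:** capacitated matching; $b$-matching; balanced network flows; scaling; cut trees

## 1. PRELIMINARIES

This paper concerns the complexity of the min-cost balanced circulation problem, the network form of weighted matching with arbitrary capacities. We recall the problem and the known bounds, and then list the results which are used without proof.

In a **balanced network** [10], the nodes come in complementary pairs $v,v'$ and the arcs in complementary pairs $a=uv$, $a'=v'u'$. The two arcs of a pair have the same integer bounds $lcap\le ucap$ and the same cost $c$. A **balanced circulation** is a feasible integral circulation $f$ with $f(a)=f(a')$ for all arcs $a$.

Theorem 38.1 of Fremuth-Paeger and Jungnickel [11] states that a min-cost balanced circulation can be found in time
$$O(\mu(n,m)+n\rho(n,m)).$$
Here $\mu$ is the time for an ordinary min-cost circulation, and $\rho$ is the time for one iteration of the primal-dual (PD) algorithm. Anstee [3] used a start of the same kind for $b$-matchings. Gabow [12] performs an iteration for $b$-matchings and $f$-factors in time $O(m+n\log n)$, and $\mu$ is now almost linear for polynomially bounded data [4, 5]. So the second term is the bottleneck.

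Faster algorithms are known for weighted 1-matchings [8] and for weighted problems with small capacities [7, 13, 14]. The latter are only pseudopolynomial in the capacities. The recent algorithms of [17, 19] address cardinality problems. We know of no earlier bound polynomially below $nm$ which allows both costs and capacities in binary.

Theorem 7.1 replaces $n\rho(n,m)$ by $m^{4/3+o(1)}n^{1/3}\log^{O(1)}C$. For sparse networks with polynomially bounded data, the exponent drops from $2$ to $5/3$. Unlike the method of [11], ours is randomized and not strongly polynomial. It gains nothing for $m=\Theta(n^2)$.

Three ideas in our outer loop come from Duan, Pettie, and Su [8]: large blossoms are dissolved, small ones are recomputed exactly, and a few unmatched units are postponed to the end. The usual inner loop rounds the cost of every edge, which is too inaccurate when an edge carries many units. We instead contract the deep blossoms, so that the weights become bounded, and solve the resulting problem approximately by a sequence of ordinary flow problems. The closest precedent for this last step is the approximation scheme of Ahn and Guha [2], which also separates many odd sets at once inside a first-order method.

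Throughout, $n\le m\le n^2$, and the costs are integers of absolute value at most $C$, where $C\ge2$. The symbol $\tilde O$ hides powers of $\log(mC)$. Graphs may have loops and parallel edges. For a vertex set $U$, we write $E[U]$ for the edges with both ends in $U$ and $\delta(U)$ for those with exactly one end in $U$. In (T1)–(T3), the numbers have $\tilde O(1)$ bits.

**(T1)** There is a bound $\sigma=m^{1+o(1)}\log^{O(1)}C$, with $\sigma\ge m$, on the deterministic time for each of two tasks. The first is to find an integral min-cost flow and optimal potentials in a network with $\tilde O(m)$ arcs [4, 5]. The second is to find a Gomory–Hu cut tree of a graph with $O(m)$ edges and polynomially bounded integer capacities [1].

**(T2)** A maximum weight $f$-factor of a multigraph with $O(m)$ edges can be found in time $\tilde O(m^{3/2})$ [13]. This covers upper bounds on the degrees (join two copies of the graph by edges of weight zero) and shortest $T$-joins (add loops of weight zero).

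**(T3)** In an undirected graph with $O(m)$ edges and no negative cycle, the lengths of shortest simple paths from one vertex to all others can be found in time $\tilde O(m^{3/2})$ [14].

**(T4)** Consider the integer edge vectors $0\le x\le u$ which have a prescribed degree $d(v)$ at each vertex $v$ of a set $V$. One further vertex is allowed, whose degree is free. By Edmonds and Johnson ([9], [22, Ch. 36]), their convex hull is described by these constraints and the inequalities
$$x(\delta(U)\setminus F)+(u-x)(F)\ge1$$
for all $U\subseteq V$ and $F\subseteq\delta(U)$ with $d(U)+u(F)$ odd.

**(T5)** Let a connected bipartite graph have edge lengths $\pm1$ and no negative cycle, and let $\lambda$ be the distance from a vertex $o$. By Sebő [23], $\lambda$ changes by exactly one along each edge. Moreover, let $Q$ be a component of the subgraph induced by $\{\lambda\le i\}$. Then $\delta(Q)$ contains exactly one negative edge if $o\notin Q$, and none if $o\in Q$.

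The properties of the PD algorithm which we need are stated in Section 3.

## 2. FROM CIRCULATIONS TO $b$-MATCHINGS

The first step makes the capacities polynomial. The argument is the usual one for proximity in integer programs [6].

**Lemma 2.1.** *Let $f_0$ be a min-cost circulation, and put $f(a):=\frac12(f_0(a)+f_0(a'))$. If a balanced circulation exists, then some optimal one differs from $f$ by at most $2m$ on every arc.*

**Proof.** The circulation $f$ has minimum cost as well. Let $f^*$ be an optimal balanced circulation. Write $f^*-f=\sum\lambda_iq_i$ with at most $m$ terms, where $\lambda_i>0$ and the $q_i$ are signed incidence vectors of cycles which agree in sign with $f^*-f$. Put $q_i'(a):=q_i(a')$. By symmetry, $f^*-f=\sum\frac{\lambda_i}2(q_i+q_i')$.

Let $g:=\sum\lfloor\lambda_i/2\rfloor(q_i+q_i')$. Both $f+g$ and $f^*-g$ lie between $f$ and $f^*$ on every arc, so both are feasible. Hence $c(g)\ge0$, and $f^*-g$ is the required circulation. ∎

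Given a graph $G=(V,E)$ and integer demands $b\ge0$, a **$b$-matching** is a vector $x\in\mathbf Z_+^E$ with $\deg_x\le b$, where loops count twice. Its **deficiency** at $v$ is $\mathrm{def}_x(v):=b(v)-\deg_x(v)$. It is **perfect** if all deficiencies vanish. Vertices of demand zero are always deleted.

**Lemma 2.2.** *After one min-cost circulation computation, the min-cost balanced circulation problem reduces in linear time to finding a maximum weight perfect $b$-matching in a graph $G$ such that*

(*a*) *$G$ has $O(m)$ vertices and edges, $b(V)=O(m^2)$, and the weights $w$ are integers of absolute value at most $M=O(m^2C)$;*

(*b*) *some set of at most $n$ vertices meets every cycle of $G$;*

(*c*) *a perfect $b$-matching is known.*

**Proof.** If no circulation exists, there is nothing to do. Otherwise, tighten the bounds according to Lemma 2.1. Each arc pair then has one variable $\xi=f(a)-lcap(a)$, with a range $[0,u]$, $u\le4m$. Each node pair has one conservation equation. The variable $\xi$ has two occurrences in these equations, each with a sign.

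Create a vertex for every equation. Join the two equations in which $\xi$ occurs (they may coincide) by a new path. It has three edges if the two signs agree and four otherwise, and its inner vertices have demand $u$. In a perfect $b$-matching, the values on this path alternate between $\xi$ and $u-\xi$. We can label them so that an end edge carries $\xi$ for a positive occurrence and $u-\xi$ for a negative one. Each equation thus becomes a degree equation. Give weight $-c(a)$ to one edge which carries $\xi$, and weight zero to the others.

Since a fractional solution exists, the demands are nonnegative and have a sum $b_0=O(m^2)$. Add a vertex of demand $b_0$ with a loop of weight zero. Join it to all other vertices by edges of weight $-M$, where $M:=Cb_0+1$. These edges give (c). An optimum avoids them if and only if a balanced circulation exists. Every cycle contains the new vertex or one of the $n/2$ equation vertices. ∎

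## 3. DUALS AND BLOSSOMS

A **dual** consists of numbers $y(v)$ for the vertices and $z(U)\ge0$ for the vertex sets such that every edge $e=uv$ has nonnegative **slack**
$$\mathrm{sl}(e):=y(u)+y(v)+\sum_{U:\,e\in E[U]}z(U)-w(e).$$
Edges of slack zero are **tight**. The dual is **nonnegative** if $y\ge0$. Its **value** is $D(y,z):=\sum_v b(v)y(v)+\sum_U\lfloor b(U)/2\rfloor z(U)$. For every $b$-matching $x$, the **gap** $D(y,z)-w(x)$ equals
$$\sum_e\mathrm{sl}(e)x(e)+\sum_vy(v)\,\mathrm{def}_x(v)+\sum_Uz(U)\bigl(\lfloor b(U)/2\rfloor-x(E[U])\bigr).\tag{1}$$
All terms are nonnegative if $x$ is perfect or the dual is nonnegative.

A set $U$ is **odd** if $b(U)$ is odd, and **full** if $x(E[U])=\lfloor b(U)/2\rfloor$. To **dissolve** $U$ means to add $z(U)/2$ to $y(v)$ for all $v\in U$ and then to put $z(U):=0$. This lowers no slack, preserves the slacks in $E[U]$, and raises the value by at most $z(U)/2$.

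The PD algorithm for $b$-matchings ([21], [12, Section 4]) maintains a $b$-matching $x$, a dual, and a nested family of **blossoms** (the mature blossoms of [12]). Adapting the term of [11], we call such a configuration a **strongly complementary pair**. In it, $x$ uses tight edges only, and $z$ is positive on blossoms only. Every blossom is odd and full, and it spans an odd cycle. We use the following standard facts.

**(P1)** Let $B$ be a blossom and $v\in B$. In nearly linear time, $x$ can be rematched within $G[B]$ so that the one unit which is not matched inside $B$ lies at $v$. Only tight edges are used, and $B$ and its subblossoms remain blossoms.

**(P2)** Suppose that a perfect $b$-matching exists and that $x$ is not perfect. One iteration lowers the total deficiency in time $\tilde O(|V|+|E|)$ [12]. It preserves strong complementarity and lowers no degree. New blossoms are unions of maximal blossoms and further vertices. Only maximal blossoms with $z=0$ are expanded.

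The dual changes only by updates of some size $\epsilon>0$, which may be cut short. An update lowers $y$ by $\epsilon$ at all deficient vertices. It changes every $y(v)$ by $0$ or $\pm\epsilon$, and by the same amount throughout a blossom. It changes $z$ only on maximal blossoms, by $0$ or $\pm2\epsilon$.

**(P3)** For integer weights, a strongly complementary pair with a nonnegative half-integral dual and gap zero can be found in time $\tilde O(|V|(|V|+|E|))$. This is the maximum weight version of the algorithm [21], implemented as in [12] and started from a rounded fractional optimum as in [3, 11]. At most $|V|$ unmatched units then lie at vertices with $y>0$, and one iteration is needed for each.

## 4. VIOLATED ODD SETS

In this section and the next, $H=(V,E)$ is a graph with $O(m)$ vertices and edges and with positive integer demands $b$. We assume that some set of at most $n$ vertices meets all its cycles.

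Add a root $o$ and an edge $vo$ of weight zero for every $v\in V$. Let $E^*$ be the enlarged edge set, and put
$$P:=\{x\in\mathbf R_+^{E^*}:\deg_x(v)=b(v)\text{ for all }v\in V\}.$$
For $x\in P$ and $U\subseteq V$, we have $x(\delta(U))=b(U)-2x(E[U])$. An odd set $U$ is **violated** if $x(\delta(U))<1$.

Padberg and Rao [20] find one violated set from a cut tree. We need many disjoint ones, and a proof that we have found nearly as many as possible. The next lemma obtains both from the disjointness of isolating cuts [18]. Let $K$ be a polynomially bounded positive integer, and let $x\in P$ be such that $2Kx$ is integral.

**Lemma 4.1.** *Let $0\le\theta<1$, and call an odd set $U\subseteq V$ light if $x(\delta(U))\le\theta$. In expected time $\tilde O(\sigma)$, one can find a family $\mathcal F$ of disjoint light sets and a set $Z\subseteq V$ which meets every light set, such that $|Z|\le O(\log m)\,|\mathcal F|$.*

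**Proof.** Use the capacities $\min\{x(e),1\}$, which define the same light sets. Given $Z\subseteq V$, merge $Z$ into $o$, add $1/(4K|V|)$ to each edge $vo$, and compute a cut tree rooted at $o$. The added amounts only break ties in favor of smaller sets, and we ignore them when speaking of capacities. For $v\notin Z$, let $I_v$ be the inclusionwise minimal minimum cut which contains $v$ and avoids $Z\cup\{o\}$. Because of the tie-breaking, $I_v$ is the subtree below some tree edge.

Delete the tree edges of capacity at most $\theta$, and call the components **classes**. Two vertices lie in the same class if and only if no cut of capacity at most $\theta$ in the merged graph separates them. Let $\mathrm{odd}(Z)$ count the odd classes not containing $o$. A light set which avoids $Z$ is a union of classes. Hence $Z$ meets every light set if $\mathrm{odd}(Z)=0$.

Let $\mathcal F(Z)$ consist of the minimal light subtrees. These are disjoint. We claim:

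$(*)$ *If $v$ lies in an odd class $Q$ with $o\notin Q$, then $I_v$ contains a member of $\mathcal F(Z)$.*

The subtree $A$ rooted at the top vertex of $Q$ is the disjoint union of $Q$ and the subtrees hanging from $Q$. These subtrees and $A$ all have capacity at most $\theta$, and one of them is odd. Since $v\in A$, the capacity of $I_v$ is at most $\theta$ too. So $I_v$ hangs from a deleted edge above $v$, and $I_v\supseteq A$. This proves $(*)$.

Start with $Z=\emptyset$, and perform the following stage while $r:=\mathrm{odd}(Z)>0$. Let $S$ contain one vertex from each of the $r$ classes. For $p=1,2,4,\ldots$, choose $Y\subseteq S$ as follows. If $p\ge r$, take $Y=S$. Otherwise, draw uniformly random $p$-subsets $Y$ until
$$\mathrm{odd}(Z\cup Y)\le r/2\quad\text{or}\quad|\mathcal F(Z\cup Y)|\ge p/32.\tag{2}$$
As soon as the first alternative holds, replace $Z$ by $Z\cup Y$ and end the stage.

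Enlarging $Z$ only merges classes. Thus every class counted by $\mathrm{odd}(Z\cup Y)$ contains a vertex of $S\setminus Y$. In particular, the stage ends when $p\ge r$ at the latest.

We show that a draw satisfies (2) with probability at least $1/2$. Fix a $(p+1)$-subset $Y^+$ of $S$. For $v\in Y^+$, define $I_v$ with respect to $Z\cup Y^+\setminus\{v\}$. For distinct $u,v\in Y^+$, the capacities of $I_u\setminus I_v$ and $I_v\setminus I_u$ sum to at most those of $I_u$ and $I_v$. The two differences contain $u$ and $v$, respectively, so minimality gives $I_u\cap I_v=\emptyset$. Hence $|I_v\cap S|$ has average at most $r/(p+1)$ over $v\in Y^+$. Averaging over $Y^+$, we obtain for the cuts defined with respect to $Z\cup Y$
$$\mathbf E\sum_{v\in S\setminus Y}|I_v\cap S|\le r^2/p.$$

With probability at least $1/2$, this sum is at most $2r^2/p$. Then at most $r/4$ of its terms exceed $8r/p$. If also $\mathrm{odd}(Z\cup Y)>r/2$, more than $r/4$ vertices $v\in S\setminus Y$ lie in odd classes without $o$ and satisfy $|I_v\cap S|\le8r/p$. Their cuts $I_v$ are subtrees, so the maximal ones are disjoint. There are at least $p/32$ maximal ones, and $(*)$ gives (2).

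Return the largest family $\mathcal F$ seen. A stage which ends at $p>1$ has seen a family of size at least $p/64$. For $p=1$, the same holds by $(*)$. So each of the $O(\log m)$ stages adds at most $64|\mathcal F|$ vertices to $Z$. The expected number of cut trees is $O(\log^2m)$. ∎

**Corollary 4.2.** *There is a positive integer $\alpha=O(\log m\log 2K)$, independent of $x$, with the following property. In expected time $\tilde O(\sigma)$, one can find a family $\mathcal F$ of at most $n$ disjoint violated sets and a vector $h\in[0,1]^V$ such that*
$$x(\delta(U))+h(U)\ge1\quad\text{for all odd }U\subseteq V,\tag{3}$$
$$h(V)\le\alpha\sum_{U\in\mathcal F}\bigl(1-x(\delta(U))\bigr).\tag{4}$$

**Proof.** For $\gamma=2^{-i}$, $0\le i\le\lceil\log_22K\rceil$, apply Lemma 4.1 with $\theta=1-\gamma$ to obtain $\mathcal F_\gamma$ and $Z_\gamma$. Put $h(v):=\min\{1,\sum_{\gamma:\,v\in Z_\gamma}2\gamma\}$. A violated set $U$ has $\gamma\le1-x(\delta(U))<2\gamma$ for some $\gamma$, and then it meets $Z_\gamma$. This gives (3). Taking for $\mathcal F$ the family which maximizes $\gamma|\mathcal F_\gamma|$ gives (4).

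If an odd set $U$ induces a bipartite graph, then $x(E[U])$ is at most the demand of either side, so $U$ is not violated. Hence every member of $\mathcal F$ spans a cycle, and $|\mathcal F|\le n$. ∎

## 5. NEARLY OPTIMAL PAIRS

Let $H$ carry integer weights $w\le W$, where $W$ is a positive integer. Assume that the weights and $W$ have $\tilde O(1)$ bits and that $b$ is polynomially bounded. Let $1\le k\le n$. Our aim is a $b$-matching and a nonnegative dual with gap at most $Wk$.

We repeatedly optimize over $P$, each time rewarding the edges which leave the violated sets just found. A concave term keeps the iterates stable. This is the follow-the-regularized-leader method, and the telescoping argument in Lemma 5.2 is the standard one [15]. Our concave term is bounded however large the flow is, so the error does not grow with $b$.

Choose $K=\tilde O(m)$ with $K\ge16\alpha|E^*|$. This is possible because $\alpha$ depends only logarithmically on $K$. Put
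$$\Lambda:=\alpha W,\qquad q:=\lceil16\alpha n/k\rceil,\qquad L:=qK,\qquad T:=\lceil4\alpha|E^*|\,q(1+\ln L)/k\rceil.$$
Then $T=\tilde O(mn/k^2)$. Let $\varphi$ be the continuous function on $[0,\infty)$ with $\varphi(0)=0$ and slope $\lfloor L/j\rfloor$ on $[(j-1)/K,\,j/K]$ for $j=1,2,\ldots$. It is concave, and $0\le\varphi\le q(1+\ln L)$.

For $t=1,\ldots,T$, do the following:

(1) Find $x_t\in P$, with $2Kx_t$ integral, which maximizes over $P$ the function
$$\Psi_t(x):=\sum_{e\in E^*}\varphi(x(e))+\frac t\Lambda\,w(x)+\sum_{\tau<t}\ell_\tau(x).$$

(2) Apply Corollary 4.2 to $x_t$, obtaining $\mathcal F_t$ and $h_t$. Define $\ell_t(x):=\sum_{U\in\mathcal F_t}(x(\delta(U))-1)$.

Let $\bar x$ and $\bar h$ be the averages of the $x_t$ and the $h_t$. They satisfy (3).

Step (1) is a convex cost flow problem. Such problems reduce to a few linear ones [16], and we include a short argument.

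**Lemma 5.1.** *The points $x_t$ exist and can be found in total time $\tilde O(T\sigma)$.*

**Proof.** Put $b(o):=b(V)+1$. Form a transportation problem with supply $b(v)$ at $v$ and demand $b(v)$ at a copy $v'$, for each $v\in V\cup\{o\}$. Every edge $uv\in E^*$ gives two arcs $uv'$ and $vu'$, each with the profit function of that edge. Add an arc $oo'$ of profit zero.

Every point of $P$ gives a symmetric flow. Conversely, averaging the two arcs of each edge maps a flow into $P$, and by concavity this loses no profit. Multiply flows by $K$ and profits by $\Lambda K$. All breakpoints and slopes are now integers, so there is an integral optimal flow $f^*$. It suffices to find such a flow. The values of $\varphi$ are tabulated once, in time $\tilde O(L)\le\tilde O(Tm)$.

Given an integral flow $f$, let $\psi_a(d)$ be the gain from changing $f(a)$ by $d$. Let $\hat\psi_a\le\psi_a$ interpolate $\psi_a$ linearly at those points $d\in\{0,\pm1,\pm2,\pm4,\ldots\}$ for which $f(a)+d$ lies between zero and the total supply. Add to $f$ an integral circulation which maximizes $\sum\hat\psi_a$. This is a min-cost flow problem with $\tilde O(m)$ arcs.

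Let $d=f^*(a)-f(a)\ne0$. Then $d/2$ lies between two consecutive interpolation points, both between $0$ and $d$. At such a point $i$, concavity gives $\psi_a(i)\ge(i/d)\psi_a(d)$. Hence $\hat\psi_a(d/2)\ge\psi_a(d)/2$. So each round gains at least half of the missing profit. Profits are integers, and $\tilde O(1)$ rounds suffice. ∎

**Lemma 5.2.** *Every $x\in P$ satisfies*
$$w(x)+\frac\Lambda T\sum_{t=1}^T\ell_t(x)\le w(\bar x)-W\bar h(V)+\tfrac34Wk.$$

**Proof.** We first show that, for all $x\in P$,
$$\Psi_t(x)+\ell_t(x)\le\Psi_t(x_t)+\ell_t(x_t)+\frac k{2\alpha}.\tag{5}$$
Let $g(e)\in\{0,1,2\}$ count the sets $U\in\mathcal F_t$ with $e\in\delta(U)$. Since $x_t$ is optimal, there are supergradients $\zeta(e)$ of $\varphi$ at $x_t(e)$ such that $x_t$ also maximizes the corresponding linearization of $\Psi_t$ over $P$. Therefore $\Psi_t(x)+\ell_t(x)-\Psi_t(x_t)-\ell_t(x_t)$ is at most $\sum_e\chi_e(x(e))$, where
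$$\chi_e(\xi):=\varphi(\xi)-\varphi(a)+(g(e)-\zeta(e))(\xi-a),\qquad a:=x_t(e).$$
By concavity, $\chi_e(\xi)\le g(e)(\xi-a)$. In particular, $\chi_e\le0$ if $g(e)=0$.

Suppose that $g(e)>0$. Then $a<1$, so $j_0:=\lfloor Ka\rfloor+1$ is at most $K$. Also $\zeta(e)\ge\lfloor L/j_0\rfloor$. For $j\ge j_0(1+4/q)$, we have
$$\frac L{j_0}-\frac Lj\ge\frac L{j_0}\cdot\frac4{q+4}\ge\frac{4q}{q+4}\ge2.$$
So $\chi_e$ does not increase beyond $\xi_0:=j_0(1+4/q)/K$. It follows that
$$\chi_e\le g(e)(\xi_0-a)\le g(e)\,(4a/q+2/K).$$
Now $\sum_eg(e)x_t(e)=\sum_{U\in\mathcal F_t}x_t(\delta(U))\le n$. Hence $\sum_e\chi_e\le4n/q+4|E^*|/K\le k/(2\alpha)$, which proves (5).

We have $\Psi_{t+1}=\Psi_t+\ell_t+w/\Lambda$. Apply (5) at the point $x_{t+1}$ for $t<T$, and at the given point $x$ for $t=T$. Adding these inequalities gives
$$\Psi_T(x)+\ell_T(x)\le\sum_e\varphi(x_1(e))+\sum_{t=1}^T\Bigl(\frac{w(x_t)}\Lambda+\ell_t(x_t)\Bigr)+\frac{Tk}{2\alpha}.$$
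The left side is at least $Tw(x)/\Lambda+\sum_t\ell_t(x)$. The first sum on the right is at most $Tk/(4\alpha)$, and $\ell_t(x_t)\le-h_t(V)/\alpha$ by (4). Multiply by $\Lambda/T$. ∎

**Lemma 5.3.** *A $b$-matching of $H$ of weight at least $w(\bar x)-W\bar h(V)$ can be found in time $\tilde O(m^{3/2})$.*

**Proof.** For $e\in E^*$, put $l(e):=\max\{0,\lfloor\bar x(e)\rfloor-1\}$ and $x'(e):=\bar x(e)-l(e)<2$. Put $b':=b-\deg_l$, so that $b'(V)=O(m)$. Give all edges capacity $3$. At each $v\in V$, add a second edge $vo$ with capacity $3$ and value $\bar h(v)$, and a new loop with capacity $1$ and value $1-\bar h(v)/2$. The extended vector $x'$ has degrees $b'+2$.

This vector satisfies the inequalities of (T4). If $F\ne\emptyset$, any edge of $F$ is at least one unit below its capacity. If $F=\emptyset$ and some $e\in\delta(U)$ has $l(e)>0$, then $x'(e)\ge1$. In the remaining case, $b'(U)$ and $b(U)$ have the same parity, and (3) applies.

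So $x'$ is the expectation of a random integral solution. The new loop at $v$ is unused with probability $\bar h(v)/2$. Only then can the degree of $v$ in $E$ exceed $b'(v)$, and deleting at most two units of edges at $v$ corrects this. The expected loss is at most $W\bar h(V)$. Hence $H$ has a $b'$-matching with entries at most $3$ and weight at least $w(x')-W\bar h(V)$. Find the best such $b'$-matching by (T2), and add the restriction of $l$ to $E$. ∎

The sets in $\mathcal F_1,\ldots,\mathcal F_T$ may cross, and we must replace them by a nested family. Given lengths $r$ on $E^*$, a **packing** assigns numbers $\beta(U)\ge0$ to the odd sets $U\subseteq V$ so that $\sum_{U:\,e\in\delta(U)}\beta(U)\le r(e)$ for all $e$. Its size is $\sum_U\beta(U)$. The next lemma is an algorithmic form of Sebő's theorem.

**Lemma 5.4.** *For positive rational lengths with $\tilde O(1)$ bits over a common denominator, a packing of maximum size with nested support can be found in time $\tilde O(m^{3/2})$.*

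**Proof.** Discard the loops, and scale the lengths to even integers. By (T2), find a shortest edge set $J$ whose degree at each $v\in V$ has the parity of $b(v)$. It meets $\delta(U)$ for every odd $U$, so no packing is larger than $r(J)$. Negate the lengths on $J$. Since $J$ is shortest, no negative cycle arises. Compute the distances $\lambda$ from $o$ by (T3).

For the analysis, subdivide each edge $e$ into $r(e)$ edges, of length $-1$ if $e\in J$ and of length $1$ otherwise. The result is bipartite, so (T5) applies. Consider the pairs $(i,Q)$, where $Q$ is a component of $\{\lambda\le i\}$. Each short edge lies in $\delta(Q)$ for exactly one pair. Hence exactly $r(J)$ pairs have $o\notin Q$. For each of them, $Q\cap V$ is odd, because exactly one edge of the subdivided $J$ leaves $Q$. Let $\beta(U)$ count those with $Q\cap V=U$. This is a packing of size $r(J)$ with nested support.

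The subdivision need not be built. No subdividing vertex is a local minimum of $\lambda$, since it would form a component $Q$ with $Q\cap V=\emptyset$. So the maximum of $\lambda$ along an edge $uv$ is $(\lambda(u)+\lambda(v)+r(uv))/2$. Insert each vertex $v$ at level $\lambda(v)$ and each edge at the level of its maximum, and maintain the components. This yields all sets $U$, and $\beta(U)$ is the number of levels for which $U$ is a component. ∎

**Theorem 5.5.** *Under the assumptions of this section, one can find a $b$-matching of $H$ and a nonnegative dual with gap at most $Wk$ in expected time $\tilde O(mnk^{-2}\sigma+m^{3/2})$. The support of $z$ is nested, and $\sum_{U\ni v}z(U)\le W$ for every vertex $v$.*

**Proof.** Let $\hat x$ be the $b$-matching of Lemma 5.3. Put
$$\beta(U):=\frac\Lambda T\,|\{t:U\in\mathcal F_t\}|,\qquad\tilde w(e):=w(e)+\sum_{U:\,e\in\delta(U)}\beta(U).$$
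The left side in Lemma 5.2 is $\tilde w(x)-\sum_U\beta(U)$. Maximize $\tilde w$ over $P$ by the transportation problem of Lemma 5.1, and average the dual variables of $v$ and $v'$. This gives numbers $\pi(v)$ with
$$\pi(u)+\pi(v)\ge\tilde w(uv)\ \text{ for }uv\in E^*,\qquad\sum_{v\in V}b(v)\pi(v)=\max_P\tilde w.$$
Here $\pi(o)=0$, since the arc $oo'$ always carries flow. Raise $\pi$ on $V$ by $1/(4b(V))$. Lemmas 5.2 and 5.3 then yield
$$\sum_{v\in V}b(v)\pi(v)-\sum_U\beta(U)\le w(\hat x)+Wk.\tag{6}$$

The lengths $r(uv):=\pi(u)+\pi(v)-w(uv)$ are positive, and $\beta$ is a packing for them. Replace $\beta$ by the packing of Lemma 5.4, which preserves (6). Put
$$z(U):=2\beta(U),\qquad y(v):=\pi(v)-\sum_{U\ni v}\beta(U).$$
The packing constraint for $vo$ says that $y(v)\ge0$. The constraint for $e\in E$ says that $\mathrm{sl}(e)\ge0$. The value of this dual is the left side of (6).

Finally, visit the sets from the largest to the smallest. Lower $z(U)$, if necessary, until $\sum_{U'\supseteq U}z(U')\le W$. If $z(U)$ is lowered, this sum equals $W$, so the edges in $E[U]$ keep a nonnegative slack. The value does not increase. ∎

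## 6. A SCALING PHASE

We return to the graph $G$ of Lemma 2.2. Fix $k:=\lceil(mn)^{1/3}\rceil$. Since $m\le n^2$, we have $\sqrt m\le k\le n$. A vertex set is **small** if it has at most $|V(G)|/k$ elements, and **large** otherwise.

A **$\Gamma$-state** consists of demands $\hat b\le b$, a perfect $\hat b$-matching $x$, and a dual $(y,z)$ with gap at most $\Gamma$, such that the support of $z$ is a nested family of small sets. In this section, values, gaps, and deficiencies refer to $\hat b$.

**Lemma 6.1.** *In time $\tilde O(m^2/k)$, the dual of a $\Gamma$-state can be replaced by one of no larger value which forms a strongly complementary pair with some $\hat b$-matching $\tilde x$. All blossoms of this pair are small.*

**Proof.** Let $S$ be a maximal set in the support of $z$. Apply (P3) to $G[S]$ with the weights $w(uv)-y(u)-y(v)$, obtaining $x_S$ and $(y_S,z_S)$. For these weights, the restriction of $z$ to subsets of $S$, with vertex variables zero, is a nonnegative dual. By (1), its value is at least the weight of $x_S$, which equals $D(y_S,z_S)$.

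For every $S$, add $y_S$ to $y$ and replace the restriction of $z$ by $z_S$. Since $y_S\ge0$, edges lying in no set $S$ keep a nonnegative slack. Let $\tilde x$ be the union of the $x_S$. The sets $S$ are disjoint and small, which gives the time bound. ∎

Assume that this has been done. Put $R:=\Gamma/(32k)$ and
$$w'(uv):=w(uv)-y(u)-y(v)+2R.$$
A dual $(y',z')$ for $w'$ corresponds to the dual $(y'+y-R,z')$ for $w$. The two have the same slacks, and hence the same gap for a perfect matching. In particular, the dual $(R,z)$, with all vertex variables equal to $R$, is strongly complementary to $\tilde x$ for the weights $w'$. Let $\nu$ be the maximum $w'$-weight of a $\hat b$-matching, perfect or not.

Inside deeply nested blossoms, $w'$ may be far larger than $R$, so Theorem 5.5 cannot be used directly. For a blossom $B$, put $d(B):=\sum_{B'\supseteq B}z(B')$. The maximal blossoms among those with $d(B)>2R$ are called **cores**. Define
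$$z^\circ(B):=\begin{cases}d(B)-2R&\text{if $B$ is a core,}\\ z(B)&\text{if $B$ lies properly inside a core,}\\ 0&\text{otherwise,}\end{cases}$$
and put $w^\circ(e):=w'(e)-\sum_{B:\,e\in E[B]}z^\circ(B)$. Then $0\le z^\circ\le z$, and
$$w^\circ(e)=2R+\sum_{B:\,e\in E[B]}(z-z^\circ)(B)-\mathrm{sl}(e)\le4R,\tag{7}$$
with equality for the tight edges inside a core.

We contract the cores in two ways, both times with the weights $w^\circ$. In $G_1$, a core $B$ becomes a vertex of demand $\hat b(B)$, and its inner edges become loops. In $G_2$, it becomes a vertex of demand $1$, and its inner edges are deleted. Let $\nu_1$ and $\nu_2$ be the maximum weights of matchings for these demands. Put
$$\kappa_1:=\sum_Bz^\circ(B)\lfloor\hat b(B)/2\rfloor,\qquad\kappa_2:=\kappa_1+4R\sum_{B\text{ core}}\lfloor\hat b(B)/2\rfloor.$$

**Observation 6.2.** *A nonnegative dual of $G_1$ with value $D$ lifts to a nonnegative dual for $w'$ with value $D+\kappa_1$. Nested support is preserved. A matching $x_2$ of $G_2$ lifts to a $\hat b$-matching of $w'$-weight $w^\circ(x_2)+\kappa_2$.*

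**Proof.** For the dual, copy the variable of a contracted vertex to all vertices of its core, replace each set by its preimage, and add $z^\circ$. For the matching, complete $x_2$ inside each core by rematching $\tilde x$ as in (P1). The added edges are tight, and all blossoms in the core are full. So (7) gives the stated weight. ∎

Thus $G_1$ is a relaxation and $G_2$ is a restriction. The next lemma shows that neither changes the optimum.

**Lemma 6.3.** $\nu_1+\kappa_1\le\nu\le\nu_2+\kappa_2$.

**Proof.** For the sake of the argument, run the PD algorithm on $w'$, starting from $\tilde x$ and $(R,z)$. Stop when the matching is perfect or the sizes of the dual updates sum to $R$. Call the result $x^*$ and $(y^*,z^*)$. By (P2), $y^*\ge0$, and $y^*$ vanishes at the deficient vertices. By (1), $w'(x^*)=D(y^*,z^*)=\nu$.

Let $B$ be a core. At any time, at most one maximal blossom contains $B$. So the decreases of $z$ on blossoms containing $B$ total at most $2R$. Before $z(B)$ can decrease, all initial blossoms which properly contain $B$ must be expanded. This uses up decreases of at least $d(B)-z(B)$. Hence $z(B)$ never falls below $d(B)-2R=z^\circ(B)>0$, and $B$ is never expanded.

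It follows that $z^*\ge z^\circ$, that $y^*$ is constant on each core, and that no set in the support of $z^*-z^\circ$ splits a core. So $(y^*,z^*-z^\circ)$ defines a nonnegative dual of $G_1$ with value $\nu-\kappa_1$. This proves the first inequality.

Every core is odd and full for $x^*$. So the edges of $x^*$ which lie in no core form a matching of $G_2$. By (7),
$$\nu=w^\circ(x^*)+\sum_Bz^\circ(B)\,x^*(E[B])\le\nu_2+\kappa_2.\qquad∎$$

**Theorem 6.4.** *In expected time $\tilde O(k\sigma)$, a $\Gamma$-state whose numbers have $\tilde O(1)$ bits over a common denominator can be turned into a $\Gamma/2$-state. The total demand $\hat b(V)$ drops by at most $36k$.*

**Proof.** Apply Lemma 6.1, and build $G_1$ and $G_2$. Every core spans a cycle, so it contains a vertex of the set in Lemma 2.2(b). The image of that set therefore meets all cycles of $G_1$ and $G_2$. After clearing denominators, apply Theorem 5.5 to both graphs with $W=4R$. Note that $Wk=\Gamma/8$.

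Lift the dual found for $G_1$ and the matching found for $G_2$. By Observation 6.2 and Lemma 6.3, this gives a nonnegative dual $(y',z')$ for $w'$ with nested support, and a $\hat b$-matching $x'$, such that
$$D(y',z')\le\nu+\Gamma/8,\qquad w'(x')\ge\nu-\Gamma/8.$$
The old gap bound gives $D(R,z)\le w'(x)+\Gamma\le\nu+\Gamma$. Applying (1) to $x'$ and $(R,z)$, we obtain
$$R\sum_v\mathrm{def}_{x'}(v)\le D(R,z)-w'(x')\le9\Gamma/8.$$
So the total deficiency of $x'$ is at most $36k$.

All sets in the support of $z^\circ$ are small. Hence the large sets come from Theorem 5.5, and those containing a given vertex have total $z'$-value at most $W$. Summing over the vertices shows that all large sets together have total $z'$-value at most $Wk=\Gamma/8$. Dissolve them. The gap is now at most $\Gamma/4+\Gamma/16<\Gamma/2$.

Replace $\hat b$ by $\deg_{x'}$. Since $y'\ge0$, no term of (1) increases. Now $x'$ is perfect, so we can return to the weights $w$ without changing the gap.

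The expected time is $\tilde O(m^2/k+mnk^{-2}\sigma+m^{3/2})$. This is $\tilde O(k\sigma)$ because $k^3\ge mn$ and $k^2\ge m$. ∎

## 7. THE SCALING ALGORITHM

We can now state the whole method.

**Scaling PD Algorithm**

(1) Solve the ordinary min-cost circulation problem, and stop if it is infeasible. Construct $G$, $b$, and $w$ by Lemma 2.2.

(2) Put $\hat b:=b$, $y:\equiv M$, $z:\equiv0$, and $\Gamma:=2Mb(V)$. Let $x$ be the known perfect $b$-matching.

(3) While $\Gamma\,b(V)\ge1$, apply Theorem 6.4 and halve $\Gamma$.

(4) Apply Lemma 6.1. While some maximal blossom is not full for $x$, dissolve it and remove it from the family.

(5) For each edge with $x(e)>0$ which lies in no remaining blossom, raise $w(e)$ by $\mathrm{sl}(e)$. Inside each remaining maximal blossom, replace $x$ by the rematching of $\tilde x$ which has the same degrees.

(6) Give each vertex $v$ with $\hat b(v)<b(v)$ a new copy of demand $b(v)-\hat b(v)$. For each edge $uv$ of $G$, add the missing edges between the copies of $u$ and the copies of $v$, with the original weight. Give the new vertices a common value of $y$ so large that all new slacks are positive.

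(7) Perform PD iterations until the matching is perfect. Identify the copies of each vertex, and translate the result by Lemma 2.2.

**Theorem 7.1.** *Let $N$ be a balanced network with $n$ nodes and $m$ arcs, $n\le m\le n^2$. Let the capacities be finite integers, and let the costs be integers of absolute value at most $C$, where $C\ge2$. The scaling PD algorithm finds a min-cost balanced circulation or shows that no balanced circulation exists. Its answer is always correct, and its expected running time is*
$$O(\mu(n,m))+\tilde O\bigl((mn)^{1/3}\sigma\bigr)=O(\mu(n,m))+m^{4/3+o(1)}\,n^{1/3}\log^{O(1)}C.$$

**Proof.** We begin with correctness. Step (2) defines a $\Gamma$-state, so Step (3) ends with a $\Gamma$-state such that $\Gamma\,b(V)<1$.

A blossom $B$ which is dissolved in Step (4) contributes at least $z(B)$ to the gap (1) of $x$. These blossoms therefore have total $z$-value at most $\Gamma$, and the gap after Step (4) is at most $3\Gamma/2$. By (1) again, Step (5) raises no weight by more than $3\Gamma/2$.

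The slacks inside the remaining blossoms have not changed. Each remaining maximal blossom is odd and full for $x$, so exactly one of its units is not matched inside it. By (P1), the replacement in Step (5) is possible. Afterward, $x$ uses tight edges only and is strongly complementary to the dual. Step (6) preserves this property.

The perfect matchings of the enlarged graph project onto the perfect $b$-matchings of $G$, because the units at a vertex can be distributed freely over its copies. In particular, (P2) applies. By (1), Step (7) ends with a perfect matching which is optimal for the raised weights.

A perfect matching consists of $b(V)/2$ units of edges. So the raising has added between $0$ and $\frac34\Gamma\,b(V)<1$ to the weight of any such matching. The original weights are integers, and hence the result is optimal for them too. Random choices occur only in Lemma 4.1, whose output always has the stated properties.

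It remains to bound the time. Step (3) has $O(\log(mC))$ phases. A phase multiplies the common denominator and the largest absolute value of the numbers in use by at most $\tilde O(m^{O(1)})$. So all numbers after Step (1) have $\tilde O(1)$ bits, and Step (3) takes expected time $\tilde O(k\sigma)$. Steps (4)–(6) take time $\tilde O(m^2/k)$.

By Theorem 6.4, the total deficiency after Step (6) is $O(k\log(mC))$. The enlarged graph has $O(m)$ vertices and edges, so Step (7) takes time $\tilde O(km)$. Since $k=\lceil(mn)^{1/3}\rceil$, the bound follows. ∎

## 8. APPLICATION TO GENERAL MATCHING PROBLEMS

The general matching problem of Edmonds and Johnson [9] is the integer program
$$\min\{c^{\mathsf T}x: Ax=d,\ l\le x\le u,\ x\text{ integral}\},$$
where $A$ is an integer matrix in which the absolute values in each column sum to at most two. It includes weighted capacitated $b$-matching and min-cost bidirected flow.

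**Corollary 8.1.** *Let $A$ have $n$ rows, none of them zero, and $m$ columns. Let $c,d,l,u$ be integral with entries of absolute value at most $C$, where $C\ge2$. Then the general matching problem can be solved exactly in expected time*
$$\bigl(m^{4/3}n^{1/3}+m^{3/2}\bigr)\,m^{o(1)}\log^{O(1)}C\ \le\ m^{5/3+o(1)}\log^{O(1)}C.$$

**Proof.** Note that $n\le2m$. Variables with a zero column are optimized separately. Move $d$ to the left side by means of $n$ variables with fixed values.

Call a variable single if its column is a signed unit vector. Adding all equations shows that the single variables have an even sum in every solution. So we may add the equation which sets this sum equal to $2t$. Here $t$ is a new integer variable with cost zero and bounds $\pm(m+n)C$.

Now every variable has exactly two signed occurrences, where an entry $\pm2$ counts twice. Create a node pair for each row. For each variable, create an arc and its complement, with the bounds and the cost of that variable. If the first occurrence is in row $p$, the arc starts at $p$ for a positive sign and at $p'$ otherwise. If the second is in row $q$, the arc ends at $q$ for a negative sign and at $q'$ otherwise.

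The balanced circulations are exactly the solutions of the program, with twice the cost. The network has $O(n)$ nodes and $O(m)$ arcs, and it has at least as many arcs as nodes. If necessary, add $O(\sqrt m)$ isolated nodes so that Theorem 7.1 applies. By (T1), the initial circulation takes time $m^{1+o(1)}\log^{O(1)}C$. ∎

We do not reach the bound $\tilde O(m\sqrt n)$ which is known for 1-matchings [8]. The exponent $5/3$ comes from the quadratic dependence on $1/k$ in Theorem 5.5.
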